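# A direct proof of asymptotic normality for cross-validated bandwidths of local linear survival densities

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Hiabu, Mammen, Martínez-Miranda and Nielsen (2016) state a central limit theorem for weighted combinations of indirect cross-validation bandwidths of the local linear density estimator in Aalen's model. In this paper a corrected form of that theorem is proved from moment bounds at one bandwidth at a time. A weighted integral of the derivative of the criterion replaces uniform expansions, and integration by parts removes the non-predictable factors. One-sided kernels and boundary regions are included. We assume explicitly that the exposure is positive from time zero and that the local linear fit is non-degenerate at the boundary.

Examples show that the printed statement needs three further changes. One variance constant is different, a random weight function must satisfy rate conditions, and the usual explicit centring requires the second derivative of the density to have Hölder exponent above 1/4. With another non-random centring, the limits hold for every exponent.

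*Some key words:* Aalen's multiplicative model; Bandwidth selection; Do-validation; Local linear estimation; Martingale central limit theorem.

## 1. INTRODUCTION

This paper gives a direct proof of Theorem 1 of Hiabu et al. (2016). The theorem concerns local linear estimation of a density from censored or truncated data. It says that cross-validated and related bandwidths, which are of order $n^{-1/5}$, have normal fluctuations of order $n^{-3/10}$ around the deterministic optimal bandwidth and around the minimizer of the integrated squared error.

Two things make such a result laborious. The first is that the selected bandwidth is random, so remainders seem to need bounds that are uniform over bandwidths. We use instead the inequality
$$
\Big|\int_0^y \varrho(z)\,dz\Big|\le (1+y^2)\int\frac{|\varrho(z)|}{1+z^2}\,dz, \tag{1}
$$
where $y$ is the centred and rescaled bandwidth and $\varrho$ is the remainder in the derivative of the criterion. The last integral is controlled by first moments at fixed bandwidths, and the curvature of the criterion absorbs the factor $1+y^2$. Consistency, rate and linearization then follow in one step.

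The second difficulty is that the local linear weights depend on future exposure, so they cannot be placed inside a martingale integral. They are, however, very close to Lipschitz functions, and one pathwise integration by parts takes them outside.

The theorem cannot be proved word for word, because the printed version is false in three respects. Section 5 states the corrected theorem and lists the differences, and §6 gives counterexamples to the printed version. The Appendix contains the complete proof.

## 2. BANDWIDTH ASYMPTOTICS AND RELATED WORK

For unfiltered data the result goes back to Hall & Marron (1987). They split the differentiated criterion into a deterministic term, a linear form and a quadratic form, and we keep that decomposition. They control the remainders uniformly over bandwidths by high moments and discretization. The martingale approach to the quadratic form is that of Hall (1984). One-sided and indirect cross-validation are due to Hart & Yi (1998) and Savchuk et al. (2010). Mammen et al. (2011) introduced do-validation and treated weighted combinations of selectors.

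The survival density estimator is that of Nielsen et al. (2009). Hiabu et al. (2016) begin their analysis with a uniform approximation of its integrated squared error. Gámiz et al. (2016, 2019) give parallel results for hazards, and the later paper describes its expansions as relying on the theory of non-predictable integrands of Mammen & Nielsen (2007). We have not seen the detailed proofs in these three survival papers, so our comparison rests on the published descriptions. No result from them is used.

The present proof needs no maximal inequality over bandwidths, no second derivative of a random criterion, no separate consistency argument and no theory of non-predictable integrals. Its devices have precedents. Measuring a remainder against a growing function of the local parameter comes from Pollard (1985). Controlling a random function by integrating its derivative is classical; see Ibragimov & Has'minskii (1981). Integration by parts is a familiar substitute for predictability; see Lin et al. (2000).

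## 3. MODEL

We observe independent and identically distributed pairs $(N_i,Z_i)$ $(i=1,\dots,n)$ on $[0,T]$, relative to a filtration $(\mathcal F_t)$ satisfying the usual conditions. The $N_i$ are $\{0,1\}$-valued counting processes without common jumps. The $Z_i$ are $\{0,1\}$-valued and predictable, and $N_i$ has intensity $\alpha Z_i$ (Aalen, 1978). Put
$$
N=\sum_i N_i,\quad Z=\sum_i Z_i,\quad \hat\gamma=Z/n,\quad \gamma=E\hat\gamma,\quad S(t)=\exp\Big(-\int_0^t\alpha\Big),\quad f=\alpha S .
$$
The Kaplan–Meier estimator is $\hat S(t)=\prod_{s\le t}\{1-\Delta N(s)/Z(s)\}$. Time integrals without limits are over $[0,T]$.

## 4. LOCAL LINEAR ESTIMATION AND BANDWIDTH SELECTION

For a function $L$ on the real line write $L_h=h^{-1}L(\cdot/h)$, $\mu_k(L)=\int u^kL(u)\,du$ and $R(L)=\int L^2$. With $u=(t-s)/h$, the local linear estimator with kernel $L$ is
$$
\hat f(t)=\frac1n\int_{s\ne t}\frac{a_2(t)-a_1(t)u}{a_0(t)a_2(t)-a_1(t)^2}\,L_h(t-s)\hat S(s)\,dN(s),\qquad
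a_k(t)=\int u^kL_h(t-s)\hat\gamma(s)\,ds .
$$
Omitting $s=t$ matters only at failure times, where it gives the leave-one-out estimator. For a weight function $w$, the integrated squared error and the cross-validation criterion are therefore
$$
\Delta_L(h)=\int(\hat f-f)^2w\hat\gamma\,dt,\qquad
Q_L(h)=\int\hat f^2w\hat\gamma\,dt-\frac2n\int\hat f\hat Sw\,dN .
$$

Define
$$
L^*(u)=\frac{\mu_2(L)-\mu_1(L)u}{\mu_2(L)-\mu_1(L)^2}L(u),\qquad L^{**}(u)=-\{uL^*(u)\}',
$$
$$
G_L(u)=L^{**}(u)+L^{**}(-u),\qquad H_L(u)=\int L^*(y)\{L^{**}(y+u)+L^{**}(y-u)\}\,dy .
$$
Let $K$ be a symmetric kernel, so that $K^*=K$. Let $L_1,\dots,L_J$ be further kernels, and let $m_1+\dots+m_J=1$. Write $h_{\rm ISE}$ for a minimizer of $\Delta_K$ and $\hat h_j$ for a minimizer of $Q_{L_j}$, over intervals specified below. The combined selector is
$$
\hat h_{\rm ICV}=\sum_{j=1}^Jm_j\rho_j\hat h_j,\qquad
\rho_j=\Big\{\frac{R(K)\mu_2^2(L_j^*)}{\mu_2^2(K)R(L_j^*)}\Big\}^{1/5}.
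$$
Ordinary cross-validation has $J=1$ and $L_1=K$. Do-validation gives equal weight to the two one-sided versions of $K$.

## 5. ASYMPTOTICS FOR THE COMBINED SELECTOR

The following conditions correspond to Conditions 4–7 of Hiabu et al. (2016).

*Condition* 1. The function $\gamma$ is twice continuously differentiable, and is positive on $[0,\tau]$ for some $\tau\le T$. Moreover,
$$
\sup_{|t-s|\le n^{-1/5}}|(\hat\gamma-\gamma)(t)-(\hat\gamma-\gamma)(s)|=o_P(n^{-2/5}).
$$

*Condition* 2. Each $L\in\{K,L_1,\dots,L_J\}$ has integral one and compact support, is continuous away from zero, and has a piecewise Hölder continuous derivative with finitely many pieces. Also $\mu_2(L)\ne\mu_1(L)^2$ and $\mu_2(L^*)\neq0$. Unless $w$ vanishes on fixed neighbourhoods of $0$ and $T$, the kernels are non-negative, and a kernel that vanishes on one half-line has a positive limit at zero from the other.

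*Condition* 3. The density $f$ is positive, and $f''$ is Hölder continuous on $[0,T]$ with exponent $\delta\in(0,1]$.

*Condition* 4. The weight is $w=w_n+e_n$, where both terms vanish on $(\tau,T]$. The function $w_n$ is non-random and converges uniformly to $\tilde w\in C^1[0,T]$. The random part satisfies
$$
\sup_t|e_n(t)|=o_P(n^{-1/10}),\qquad \sup_{|t-s|\le n^{-1/2}}|e_n(t)-e_n(s)|=o_P(n^{-1/2}). \tag{2}
$$
The constants $A=\int fS\tilde w$ and $B=\int f''^2\gamma\tilde w$ are positive.

Requirement (2) is empty for non-random weights. It also holds whenever $n^{1/2}(w-\tilde w)$ converges weakly in the supremum norm to a continuous process, the usual situation for weights built from Kaplan–Meier estimators. The weight need not be predictable.

Put
$$
x_L=\Big\{\frac{R(L^*)A}{\mu_2^2(L^*)B}\Big\}^{1/5},\qquad \beta_L=x_Ln^{-1/5},\qquad
h_{\rm MISE}=\Big\{\frac{R(K)\int fSw_n}{n\mu_2^2(K)\int f''^2\gamma w_n}\Big\}^{1/5}.
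$$
Using $w$ in place of $w_n$ would change $h_{\rm MISE}$ by only $o_P(n^{-3/10})$. Criteria with kernel $L$ are minimized over $\mathcal H_L=n^{-1/5}I_L$, where $I_L\subset(0,\infty)$ is a compact interval with $x_L$ in its interior.

Fix an extension of $f$ from $[0,T]$ to the real line with the same smoothness, and let
$$
b(t)=\int L^*(u)f(t-hu)\,du-f(t),\qquad M_L(h)=\frac{R(L^*)}{nh}\int fSw_n+\int b^2\gamma w_n .
$$
Let $h_L$ minimize $M_L$, and put $\bar h=\sum_jm_j\rho_jh_{L_j}$. These bandwidths are non-random.

**THEOREM 1.** *Assume Conditions 1–4.*

(i) *In distribution, as $n\to\infty$,*
$$
n^{3/10}(\hat h_{\rm ICV}-\bar h)\to N(0,\sigma_1^2),\qquad
n^{3/10}\{\hat h_{\rm ICV}-h_{\rm ISE}-(\bar h-h_K)\}\to N(0,\sigma_2^2).
$$
*Here $\sigma_1^2=S_1R(\Psi)$ and $\sigma_2^2=S_1R(\Psi-H_K)+S_2$, with*
$$
\Psi(u)=\sum_{j=1}^Jm_j\frac{R(K)}{R(L_j^*)}(H_{L_j}-G_{L_j})(\rho_ju),
$$
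$$
S_1=\frac2{25}\,\frac{\int f^2S^2\tilde w^2}{R(K)^{7/5}|\mu_2(K)|^{6/5}A^{7/5}B^{3/5}},\qquad
S_2=\frac4{25}\,\frac{\Sigma}{R(K)^{2/5}|\mu_2(K)|^{6/5}A^{2/5}B^{8/5}},
$$
$$
\Sigma=\int_0^\tau\Big(f''\tilde w-\frac{\Gamma}{S\gamma}\Big)^2fS\gamma\,dt,\qquad \Gamma(t)=\int_t^Tf''f\tilde w\gamma .
$$

(ii) *If also $\delta>1/4$ and $\sup|w_n-\tilde w|=o(n^{\delta/5-1/10})$, then $\bar h$ and $h_K$ both equal $h_{\rm MISE}+o(n^{-3/10})$. Hence*
$$
n^{3/10}(\hat h_{\rm ICV}-h_{\rm MISE})\to N(0,\sigma_1^2),\qquad
n^{3/10}(\hat h_{\rm ICV}-h_{\rm ISE})\to N(0,\sigma_2^2). \tag{3}
$$

Theorem 1 is proved in the Appendix. The requirement on $w_n$ in (ii) is automatic if $w_n=\tilde w$ or $\delta\ge1/2$. For ordinary cross-validation $\bar h=h_K$, so the second limit in (3) holds for every $\delta$.

Display (3) is the assertion of Hiabu et al. (2016). Our statement differs from theirs in the following ways.

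*Readings of the text.* We take the individuals to be independent, let $h_{\rm ISE}$ minimize the integrated squared error, compute $\rho_j$ from $L_j^*$, and use plus signs in $G_L$ and $H_L$. With minus signs both functions would vanish for $L=K$. Compare the formulation for hazards in Gámiz et al. (2019).

*Assumptions that make the quantities meaningful.* The original asks for $\gamma>0$ only on the support of $w$. However, its $S_2$ contains $\int\Gamma^2\alpha/\gamma$, which diverges at any zero of $\gamma$ where $\Gamma\ne0$. Section 7 relaxes our assumption for the first limit. The original also allows a kernel supported on $[1,2]$, for which $\hat f$ is $0/0$ near the origin. The last sentence of Condition 2 excludes such cases and admits do-validation with all the usual kernels.

*Corrections.* The original has neither (2) nor the restriction in (ii), and it has $\int f''^2Sf\tilde w^2\gamma-\int\Gamma^2\alpha/\gamma$ in place of $\Sigma$.

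## 6. ILLUSTRATION

The three examples use ordinary cross-validation with $K\geq0$ and data that are unfiltered on $[0,T]$, so that $\gamma=S$. All satisfy the conditions of Hiabu et al. (2016).

*Example* 1 (the variance). Let $w=1/S$, let $f''=c\ne0$ be constant on $[0,T]$, and let $p=1-S(T)\in(0,1)$. Then $\Gamma=c\{S-S(T)\}$ and $\Sigma=c^2(p-p^2)$. This is the variance of $f''I_{[0,T]}$ evaluated at a lifetime, as the result of Hall & Marron (1987) would suggest. The printed numerator is
$$
c^2p-c^2\int_0^p\Big(\frac{p-y}{1-y}\Big)^2dy\ \ge\ c^2(p-p^3)\ >\ \Sigma .
$$

*Example* 2 (the exponent 1/4 is sharp). Let $T=2\pi$, $w=1/S$ and $\delta\le1/4$, and put
$$
f(t)=c\Big\{1-\sum_{k\ge1}2^{-k(2+\delta)}\cos(2^kt)\Big\},\qquad c=(4\pi)^{-1},
$$
extended periodically. Then $f''$ is a Weierstrass function with Hölder exponent $\delta$, and $B=\pi c^2\sum_k2^{-2k\delta}$. If $\varphi$ is the characteristic function of $K$, Parseval's identity gives
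$$
h\frac{\partial}{\partial h}\int b^2=\pi c^2h^4\sum_k2^{-2k\delta}\chi(2^kh),\qquad \chi(y)=-2y^{-3}\{1-\varphi(y)\}\varphi'(y).
$$
Since $0\le1-\varphi(y)\le\mu_2(K)y^2/2$ and $|\varphi'(y)|\le\mu_2(K)y$, we have $\chi\le\mu_2^2(K)$. Also $\chi(y)\to0$ as $y\to\infty$. The derivative is therefore at most $h^4\{\mu_2^2(K)B-c'h^{2\delta}\}$ for some $c'>0$.

The equation $M_K'(h_K)=0$ now gives $h_K/h_{\rm MISE}\ge1+c''n^{-2\delta/5}$ with $c''>0$. Thus $\liminf n^{3/10}(h_K-h_{\rm MISE})>0$, and by Theorem 1(i) the first limit in (3) fails.

*Example* 3 (neither $o_P$ in (2) can become $O_P$). Let $\delta=1$, let $\tilde w$ vanish near $0$ and $T$, and suppose $\Gamma(0)\ne0$. Obtain $w$ by multiplying $\tilde w$ by $1+n^{-1/2}$ at the failure times only. This leaves $h_{\rm ISE}$ and $h_{\rm MISE}$ unchanged, but both limits in (3) acquire the non-zero mean $2\mu_2(K)x_K^4\Gamma(0)/\{5R(K)A\}$; see §A·7.

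For the other rate, let $w=\tilde w\pm n^{-1/10}g$, with the sign chosen by an independent coin toss. Take $g$ smooth with $\int fSg/A\ne\int f''^2\gamma g/B$. Given the sign, Theorem 1 applies, and the two centres differ by a term of exact order $n^{-3/10}$. No single non-random centre can then give the first limit in (3).

## 7. CONCLUDING REMARKS

The theorem applies in reversed time whenever the reversed processes satisfy Conditions 1–4. In a run-off triangle, however, the exposure vanishes at the origin, so the following extension is useful.

Suppose that $w_n$ and $e_n$ vanish outside $[a,\tau]$, that $\gamma$ is assumed positive only there, and that ${\rm pr}\{\hat S(a)>0\}\to1$. Restart the clock just before $a$. This multiplies $Q_L$ and $M_L$ by positive factors free of $h$, and leaves $h_{\rm MISE}$ and $S_1$ unchanged. The first limit in each part of Theorem 1 therefore remains valid.

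We make no claim about the second limit in that setting. Nor do we treat random centres, which might accommodate weights that converge more slowly than (2) allows.

## APPENDIX

### A·1. *Preliminaries*

Fix one of the kernels, $L$. Throughout, $h\in\mathcal H_L$, so $n^{-1}\asymp h^5$. A dot denotes $h\,\partial/\partial h$, and $C$ is a generic constant. Our aim is to expand $\dot\Delta_L$ and $\dot Q_L$ with an error of smaller order than $h^{9/2}$.

If $\tau<T$, replace $T$ by a point slightly beyond $\tau$, which changes nothing for large $n$. We may thus assume $\gamma>0$ on $[0,T]$. Since $\int\alpha\gamma=EN_1(T)\le1$, we have $S(T)>0$, and $\alpha$ is bounded.

*The exposure.* Being a binomial proportion, $\hat\gamma(t)$ satisfies $E|\hat\gamma(t)-\gamma(t)|^q\le C_qn^{-q/2}$. Hence $\|\hat\gamma-\gamma\|_q=O_P(n^{-1/2})$ for every finite $q$. Hölder's inequality, followed by Condition 1, gives for every $\epsilon>0$
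$$
\sup_{t,h}\Big\{\frac1h\int_{|s-t|\le Ch}(\hat\gamma-\gamma)^2ds\Big\}^{1/2}=O_P(n^{-1/2+\epsilon}),\qquad \sup|\hat\gamma-\gamma|=o_P(h^2). \tag{A1}
$$

*The noise.* The process $\tilde S(t)=\hat S(t-)[1-1/\max\{Z(t),1\}]$ is predictable, lies in $[0,1]$ and equals $\hat S$ at failure times. Define
$$
d\xi=n^{-1}\tilde S\,(dN-\alpha Z\,dt),\qquad
d\eta=n^{-1}\hat S\,dN-f\hat\gamma\,dt=d\xi+\kappa\,dt,\qquad \kappa=(\tilde S-S)\alpha\hat\gamma .
$$
The martingale $\xi$ has jumps at most $n^{-1}$, and $d\langle\xi\rangle=n^{-1}\hat v\,dt$ with $\hat v=\tilde S^2\alpha\hat\gamma\le C$.

On the event $\inf\hat\gamma/\gamma\ge1/2$, the product rule gives
$$
\frac{\hat S(t)}{S(t)}-1=-\int_0^t\frac{d\xi}{S(\hat\gamma-1/n)} .
$$
Insert the predictable indicator $I(\hat\gamma\ge\gamma/2)$. The integrand is then bounded and tends in probability to $1/(S\gamma)$. Doob's inequality yields, uniformly in $t$,
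$$
\kappa=-f\gamma\zeta+o_P(n^{-1/2}),\qquad \zeta(t)=\int_0^t\frac{d\xi}{S\gamma}=O_P(n^{-1/2}),\qquad \hat v=v+O_P(h^2), \tag{A2}
$$
where $v=fS\gamma$.

*The deterministic criterion.* We have $\int L^*=1$ and $\mu_1(L^*)=0$. Integration by parts gives $\int L^{**}=0$ and $\int L^*L^{**}=-R(L^*)/2$. By Taylor's formula,
$$
b=h^2\int_0^1\!\!\int(1-y)u^2L^*(u)f''(t-yhu)\,du\,dy,\qquad
\dot b=h^2\int_0^1\!\!\int u^2L^*(u)f''(t-yhu)\,du\,dy, \tag{A3}
$$
and $\partial^2b/\partial h^2=\int u^2L^*(u)f''(t-hu)\,du$. So $n^{4/5}M_L(xn^{-1/5})$ converges uniformly on $I_L$, with two derivatives, to
$$
R(L^*)A/x+\mu_2^2(L^*)Bx^4/4 .
$$
The limit has a positive second derivative, equal to $5R(L^*)A/x_L^3$ at its minimizer $x_L$. In particular $h_L/\beta_L\to1$, and $M_L'(h_L)=0$ for large $n$.

*Order symbols.* Let $V$ be a random quantity depending on $n$, $h$ and perhaps $t$. Write $V=O_*(a)$ if $E|V/\Lambda_n|\le a$ for some $\Lambda_n=O_P(1)$ with values in $[1,\infty]$ that depends on neither $h$ nor $t$. The value $\infty$ lets us discard an event whose probability tends to zero. Write $V=o_*(a)$ if $V=O_*\{a\theta_n(h)\}$, where $\theta_n$ is non-random and uniformly bounded, and $\theta_n(h_n)\to0$ whenever $h_n/\beta_L\to1$.

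These are bounds at one bandwidth at a time. They can be added and integrated over $t$, and bounds on two squares give a bound on the product. An $o_P(1)$ factor free of $h$ and $t$ turns $O_*$ into $o_*$.

### A·2. *From the derivative to the minimizer*

**LEMMA 1.** *Let $\Phi$ be a random function on $\mathcal H_L$ that is absolutely continuous with probability tending to one. Suppose that $\dot\Phi=\dot M_L+D+o_*(h^{9/2})$, where $D=O_P(n^{-9/10})$ is free of $h$. Then every minimizer $\hat h$ of $\Phi$ satisfies*
$$
\hat h-h_L=-\frac{n\beta_L^2}{5R(L^*)A}\,D+o_P(n^{-3/10}).
$$

*Proof.* Put $h=h_L+n^{-3/10}y$ and $W=n^{7/10}D/\beta_L=O_P(1)$. Since $n^{7/10}D/h=W+o_*(1)$, integration and Taylor's formula for $M_L$ give
$$
n\{\Phi(h)-\Phi(h_L)\}=\tfrac12c_n(y)y^2+Wy+\int_0^y\varrho(z)\,dz,\qquad \varrho=o_*(1).
$$
Here $c_n$ is bounded below by a positive constant, and tends to $c=5R(L^*)A/x_L^3$ uniformly on bounded sets. Set $\varrho=0$ outside the range of $y$.

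The expectation $E|\varrho(z)/\Lambda_n|$ is bounded and tends to zero for each $z$. By dominated convergence, $\int|\varrho(z)|(1+z^2)^{-1}dz=o_P(1)$. By (1), the last term of the display is then $(1+y^2)o_P(1)$, simultaneously for all $y$.

At the minimizer $\hat y$ the left side is at most zero, so $\hat y=O_P(1)$. On bounded sets the right side is $\frac12c(y+W/c)^2-W^2/(2c)+o_P(1)$ uniformly. Comparing its values at $\hat y$ and $-W/c$ gives $\hat y=-W/c+o_P(1)$. ∎

### A·3. *Linear and quadratic forms*

Call a process *elementary* if it has the form
$$
Y(t)=h^2g(t)+\int\psi(t,s)\,d\eta(s),\qquad |g|\le C,\quad|\psi(t,s)|\le Ch^{-1}I(0<|t-s|\le Ch),
$$
where $g$ and $\psi$ are non-random and may depend on $n$ and $h$. Multiplication by a bounded non-random function preserves this form. As in §4, all smoothing integrals omit the point $s=t$.

**LEMMA 2.** *For bounded non-random $g$ and $\psi$, with $\psi$ zero on the diagonal,*
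$$
\Big(\int g\,d\eta\Big)^2=O_*(n^{-1}\|g\|_2^2),\qquad \iint\psi\,d\eta\,d\eta=O_*(n^{-1}\|\psi\|_2). \tag{A4}
$$
*For elementary $Y$ and a non-random interval $I$ of length $|I|$,*
$$
Y(t)^2=O_*(h^4),\qquad \int Y\,d\eta=O_*\{h^{9/2}(\|g\|_2+h^{1/2}\|\psi\|_2)\},\qquad \int_I|Y|\,|d\eta|=O_*(h^2|I|). \tag{A5}
$$

*Proof.* With $\xi$ in place of $\eta$, the first bound in (A4) is the martingale isometry. The second follows by applying the isometry twice to
$$
\int\Big[\int_{s<t}\{\psi(t,s)+\psi(s,t)\}\,d\xi(s)\Big]d\xi(t).
$$
The terms containing $\kappa$ are bounded by $\|\kappa\|_2\|g\|_2$, by $\|\kappa\|_2\|\int\psi(t,\cdot)\,d\xi(t)\|_2$ and its transpose, and by $\|\kappa\|_2^2\|\psi\|_2$. Since $\|\kappa\|_2=O_P(n^{-1/2})$, this proves (A4), and with it the first two bounds in (A5).

For the last bound use $|d\eta|\le n^{-1}dN+C\,dt$, a measure whose expected mass on $I$ is at most $C|I|$. Apart from its $\xi$-integral, $Y$ is uniformly $O_P(h^2)$. So only $n^{-1}\int_I|\int\psi(t,s)\,d\xi(s)|\,dN(t)$ needs attention.

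The part of the inner integral with $s<t$ is predictable, so $dN$ may be replaced by its compensator when taking expectations. For the part with $s>t$, let $T_i$ be the jump time of $N_i$. Given $\mathcal F_{T_i}$, the integral $\int_{s>T_i}\psi(T_i,s)\,d\xi(s)$ has second moment at most $Ch^4$, and ${\rm pr}(T_i\in I)\le C|I|$. Both parts thus have expectation at most $Ch^2|I|$. ∎

For a function $c$ on an interval, put
$$
\|c\|_{(n)}=\sup|c|+n^{1/2}\sup_{|t-s|\le n^{-1/2}}|c(t)-c(s)| .
$$
This norm is submultiplicative, and $\|e_n\|_{(n)}=o_P(1)$ by (2). The next lemma makes no assumption about how $c$ depends on the data.

**LEMMA 3.** *Let $d\Xi$ be a random signed measure on a non-random interval $[t_0,t_1]$ of length at least $n^{-1/2}$, and let $\Xi(t)$ be its mass on $[t_0,t]$. If $\Xi(t)=O_*(h^{9/2})$, $\int|d\Xi|=O_*(h^2)$ and $\sup_h\|c\|_{(n)}=o_P(1)$, then $\int c\,d\Xi=o_*(h^{9/2})$. This applies to $d\Xi=Y\,d\eta$ for every elementary $Y$.*

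*Proof.* Interpolate $c$ linearly on a grid with mesh between $n^{-1/2}/2$ and $n^{-1/2}$. The interpolant and its slope are bounded by $2\|c\|_{(n)}$, and the interpolation error by $n^{-1/2}\|c\|_{(n)}$. Integrating the interpolant by parts,
$$
\Big|\int c\,d\Xi\Big|\le2\|c\|_{(n)}\Big\{|\Xi(t_1)|+\int_{t_0}^{t_1}|\Xi(t)|\,dt+n^{-1/2}\int|d\Xi|\Big\}.
$$
The expression in braces is $O_*(h^{9/2})$. The last assertion follows from (A5). ∎

### A·4. *The local linear weights*

Put $X=\hat f-f$. Since $Q_L-\Delta_L+2\int Xw\,d\eta$ is free of $h$,
$$
\dot\Delta_L=2\int X\dot Xw\hat\gamma\,dt,\qquad \dot Q_L=\dot\Delta_L-2\int\dot Xw\,d\eta . \tag{A6}
$$
The argument $(t-s)/h$ never changes sign as $h$ varies, so a jump of $L$ at zero does no harm. The formulas for $\dot X$ below show that, for each sample with $\sup|\hat\gamma-\gamma|$ small enough, $X$ is Lipschitz in $h$ uniformly over the relevant $t$. The criteria are then absolutely continuous, and (A6) holds for almost every $h$.

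Choose $\lambda=Cn^{-1/5}$ so that every $L_h$ is supported in $[-\lambda,\lambda]$, and let $\mathcal I=[\lambda,T-\lambda]$. We compare $X$ and $\dot X$ with the elementary processes
$$
X_0(t)=b(t)+\frac1{\gamma(t)}\int L_h^*(t-s)\,d\eta(s),\qquad
\dot X_0(t)=\dot b(t)+\frac1{\gamma(t)}\int L_h^{**}(t-s)\,d\eta(s).
$$
Call a random function $c$ on $\mathcal I$ *small* if $\sup|c|=O_P(h)$ and $\|c\|_{(n)}=o_P(1)$, both uniformly in $h$.

**LEMMA 4.** (a) *On $\mathcal I$, both $X-X_0$ and $\dot X-\dot X_0$ are sums of a fixed number of terms $cY$, with $c$ small and $Y$ elementary.*

(b) *The complement of $\mathcal I$ contributes $o_*(h^{9/2})$ to each integral in* (A6).

*Proof.* Let $r(t,s)=f(s)-f(t)-f'(t)(s-t)$ and $d\eta_t(s)=d\eta(s)+r(t,s)\hat\gamma(s)\,ds$. Local linear weights reproduce linear functions, so $X(t)$ is obtained by applying them to $d\eta_t$.

(a) Put $\phi_k(u)=u^kL(u)$, $\dot\phi_k=-(u\phi_k)'$ and $U(\phi)=\int\phi_h(t-s)\,d\eta_t(s)$. With $(c_0,c_1)=(a_2,-a_1)/(a_0a_2-a_1^2)$,
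$$
X=\sum_{k=0}^1c_kU(\phi_k),\qquad \dot X=\sum_{k=0}^1\{c_kU(\dot\phi_k)+\dot c_kU(\phi_k)\}. \tag{A7}
$$

Let $\phi$ be any of the $\phi_k$ or $\dot\phi_k$ $(k=0,1,2)$. Let $\chi(t,s)$ be $\phi(u)$ or $\phi(u)h^{-2}r(t,s)$, where $u=(t-s)/h$. The function $\phi$ is bounded and piecewise Hölder. For $|t-s|\le Ch$ we have $|r|\le Ch^2$ and $|\partial r/\partial t|\le Ch$. Hence, for some $\epsilon_0>0$,
$$
\frac1h\int\{\chi(t,s)-\chi(t',s)\}^2ds\le Cn^{-\epsilon_0}\qquad(|t-t'|\le n^{-1/2}).
$$
The Cauchy–Schwarz inequality and (A1), with $\epsilon<\epsilon_0/2$, show that
$$
\frac1h\int\chi(t,s)(\hat\gamma-\gamma)(s)\,ds\quad\text{is small.} \tag{A8}
$$

Since $\gamma\in C^2$ and $\int\dot\phi_k=0$, it follows that $a_k-\mu_k(L)\gamma$ and $\dot a_k$ are small. Write $L^*=c_0^*\phi_0+c_1^*\phi_1$. The $c_k$ are smooth functions of $(a_0,a_1,a_2)$ near the limit of that vector. By the mean value theorem in integral form and submultiplicativity, $c_k-c_k^*/\gamma$ and $\dot c_k$ are small.

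Let $U_0(\phi)$ be the elementary process obtained by replacing $r(t,s)\hat\gamma(s)$ with $r(t,s)\gamma(t)$ in $U(\phi)$. By (A8), the difference $U(\phi)-U_0(\phi)$ is $h^2$ times a small function, plus a non-random term of order $h^3$. Both have the form $cY$, the latter with $c=h$. Finally, $X_0=U_0(L^*)/\gamma$ and $\dot X_0=U_0(L^{**})/\gamma$, so (A7) gives (a).

(b) There is nothing to prove if $w$ vanishes near $0$ and $T$. Otherwise consider $0<t<\lambda$; the other end is treated in the same way. Put $\ell=t$ if $L$ vanishes on the negative half-line, and $\ell=\lambda$ if not. Then $|t-s|\le C\ell$ throughout the smoothing window. With $p=(1,(t-s)/\ell)^{\rm T}$ and $e=(1,0)^{\rm T}$,
$$
X(t)=e^{\rm T}P^{-1}\int\ell^{-1}L(u)\,p\,d\eta_t(s),\qquad P=\ell^{-1}\int L(u)\,pp^{\rm T}\hat\gamma(s)\,ds .
$$
By Condition 2, $L\ge0$, and $L(u)$ is bounded away from zero for $s$ in an interval of length at least $\ell/C$. So $P^{-1}$ is bounded when $\hat\gamma\ge\gamma/2$, and (A4) gives $X(t)^2=O_*\{(n\ell)^{-1}\}$. Next,
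$$
\dot X(t)=-e^{\rm T}P^{-1}\int\ell^{-1}uL'(u)\,p\,d\eta_t(s)-e^{\rm T}P^{-1}\frac{h\dot P}{\ell}P^{-1}\int h^{-1}L(u)\,p\,d\eta_t(s).
$$
Because $|u|\le C\ell/h$ in the window, $h\dot P/\ell$ is bounded and both integrands are $O(h^{-1})$.

Replacing $\hat\gamma$ with $\gamma$ in $P$, $\dot P$ and $r\hat\gamma$ therefore turns $\dot X$ into an elementary process $Y_0$. By (A1), $\dot X-Y_0$ is a finite sum of elementary processes with coefficients that are uniformly $O_P(h^2)$. Lemma 2 now gives
$$
\int_0^\lambda|X\dot X|\,dt=O_*\Big\{h^2\int_0^\lambda(n\ell)^{-1/2}dt\Big\}=O_*(h^5),
$$
$$
\int_0^\lambda|\dot X-Y_0|\,|d\eta|=O_*(h^5),\qquad \int_0^\lambda Y_0w_n\,d\eta=O_*(h^5).
$$
Lemma 3 gives $\int_0^\lambda Y_0e_n\,d\eta=o_*(h^{9/2})$, which completes the proof. ∎

### A·5. *The derivatives of the criteria*

Put $\omega=\tilde w/\gamma$. For an even, bounded, compactly supported function $\Theta$, define
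$$
\mathcal U(\Theta,h)=\iint_{s\ne t}\Theta_h(t-s)\,\omega(s\vee t)\,d\eta(s)\,d\eta(t),\qquad \mathcal V=\int f''\tilde w\,d\eta .
$$

**PROPOSITION 1.** *Under Conditions 1–4,*
$$
\dot\Delta_L=\dot M_L+\mathcal U(H_L,\beta_L)+2\mu_2(L^*)\beta_L^2\mathcal V+o_*(h^{9/2}),
$$
$$
\dot Q_L=\dot M_L+\mathcal U(H_L-G_L,\beta_L)+o_*(h^{9/2}).
$$

*Proof.* We use two consequences of the middle bound in (A5). First, a bounded change in $g$ and $h\psi$ costs $o_*(h^{9/2})$ if it tends to zero uniformly outside $O(h)$-neighbourhoods of $0$ and $T$. Second, replacing $h$ with $\beta_L$ in $h^2\mathcal V$ or $\mathcal U(\Theta,h)$ costs $o_*(h^{9/2})$, because dilation is continuous in $L^2$.

By Lemmas 3 and 4,
$$
2\int\dot Xw\,d\eta=2\int_{\mathcal I}\dot X_0w_n\,d\eta+o_*(h^{9/2}).
$$
By (A3), we may replace $\dot bw_nI_{\mathcal I}$ with $h^2\mu_2(L^*)f''\tilde w$. In the double integral we may replace $(w_nI_{\mathcal I}/\gamma)(t)$ with $\omega(s\vee t)$. Symmetrizing gives
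$$
2\int\dot Xw\,d\eta=\mathcal U(G_L,\beta_L)+2\mu_2(L^*)\beta_L^2\mathcal V+o_*(h^{9/2}). \tag{A9}
$$
In view of (A6), it remains to expand $\dot\Delta_L$.

By Lemma 4, (A1) and the first bound in (A5),
$$
\dot\Delta_L=2\int_{\mathcal I}\gamma X_0\dot X_0\,w\,dt+o_*(h^{9/2}).
$$
Multiply out $\gamma X_0\dot X_0=\gamma b\dot b+F_0/\gamma+F_1$, where
$$
F_0(t)=n^{-2}\int(L_h^*L_h^{**})(t-s)\tilde S(s)^2\,dN(s)
$$
is the diagonal of the double integral. The term $F_1$ contains the two linear terms and the off-diagonal part.

The martingale part of $F_0(t)$ has standard deviation $O\{(nh)^{-3/2}\}=O(h^6)$. Its compensator, together with (A2), gives
$$
F_0(t)=-\frac{R(L^*)v(t)}{2nh}+O_*(h^5).
$$
Since $\sup|e_n|=o_P(h^{1/2})$,
$$
2\int_{\mathcal I}(\gamma b\dot b+F_0/\gamma)\,w\,dt=\dot M_L+o_*(h^{9/2}).
$$

We have $F_1(t)=O_*(h^4)$. By Fubini's theorem, $\int_\lambda^tF_1$ has the form $\int Y\,d\eta$ with $Y$ elementary, uniformly in $t$. Lemma 3, with $d\Xi=F_1\,dt$, therefore lets us replace $w$ with $w_n$. Then $2\int_{\mathcal I}F_1w_n\,dt$ is the sum of a linear form in $\eta$ with kernel
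$$
2\int_{\mathcal I}\{b(t)L_h^{**}(t-s)+\dot b(t)L_h^*(t-s)\}\,w_n(t)\,dt
$$
and an off-diagonal quadratic form with kernel
$$
2\int_{\mathcal I}L_h^*(t-s)L_h^{**}(t-s')\,\frac{w_n(t)}{\gamma(t)}\,dt .
$$
Outside $O(h)$-neighbourhoods of the end points, the first kernel is $h^2\{2\mu_2(L^*)f''(s)\tilde w(s)+o(1)\}$, because $\int L^{**}=0$ and $\int L^*=1$. The second, once symmetrized, is $(H_L)_h(s-s')\,\omega(s\vee s')+o(h^{-1})$. The two observations at the start of the proof finish the argument. ∎

### A·6. *The central limit theorem*

We use the theorem of Rebolledo (1980) in the following form; see Andersen et al. (1993, Theorem II.5.1). Let $\Pi_n$ be predictable and locally bounded. Suppose that, in probability, $\int\Pi_n^2\alpha Z\,dt\to\sigma^2$, a constant, and $\int\Pi_n^2I(|\Pi_n|>\epsilon)\alpha Z\,dt\to0$ for every $\epsilon>0$. Then $\int\Pi_n(dN-\alpha Z\,dt)\to N(0,\sigma^2)$ in distribution.

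**LEMMA 5.** *Let $\beta=\beta_K$. The variables $n\beta^{1/2}\mathcal U(\Theta,\beta)$ and $n^{1/2}\mathcal V$ converge jointly to independent centred normal variables, with variances $2R(\Theta)\int f^2S^2\tilde w^2$ and $\Sigma$.*

*Proof.* By (A2) and Fubini's theorem,
$$
\mathcal V=\int g\,d\xi+o_P(n^{-1/2}),\qquad g=f''\tilde w-\Gamma/(S\gamma).
$$

In $\mathcal U$ we may replace $\eta$ with $\xi$. Indeed, the term with two factors $\kappa$ is $O_P(n^{-1})$. In the mixed term, the remainder in (A2) contributes $o_P(n^{-1}\beta^{-1/2})$, by the Cauchy–Schwarz bound in the proof of Lemma 2. The part $-f\gamma\zeta$ contributes a double $\xi$-integral of a uniformly bounded non-random kernel. This is $O_P(n^{-1})$: off the diagonal by the isometry, and on it because the squared jumps of $\xi$ sum to at most $n^{-1}$.

Up to $o_P(1)$, a linear combination of the two variables with coefficients $z_1,z_2$ thus equals
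$$
n^{1/2}\int(2z_1\omega V+z_2g)\,d\xi,\qquad V(t)=(n\beta)^{1/2}\int_{s<t}\Theta_\beta(t-s)\,d\xi(s).
$$
For fixed $t$, $V(t)$ is the final value of a martingale with jumps $O\{(n\beta)^{-1/2}\}$ and predictable variation
$$
q(t)=\beta\int_{s<t}\Theta_\beta(t-s)^2\,\hat v(s)\,ds\le C .
$$
By the isometry, its quadratic variation differs from $q(t)$ by $O\{(n\beta)^{-1/2}\}$ in $L^2$. The Burkholder–Davis–Gundy inequality bounds $EV(t)^4$ by a constant times the second moment of that quadratic variation. Hence $EV(t)^4\le C$.

Both $V(t)$ and $V(t)^2-q(t)$ are $\mathcal F_t$-measurable and have conditional mean zero given $\mathcal F_s$ for $s\le t-C\beta$. Each process is therefore uncorrelated at lags above $C\beta$. Its integral against a bounded non-random function then has second moment $O(\beta)$.

Also $q(t)\to R(\Theta)v(t)/2$ boundedly in probability for $t>0$. Together with (A2), this gives
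$$
\int(2z_1\omega V+z_2g)^2\,\hat v\,dt\to2z_1^2R(\Theta)\int\omega^2v^2+z_2^2\int g^2v
$$
in probability. Here $\omega v=fS\tilde w$ and $\int g^2v=\Sigma$. Finally, $\Pi_n=n^{-1/2}\tilde S(2z_1\omega V+z_2g)$ satisfies $E\int\Pi_n^4\alpha Z\,dt=O(n^{-1})$, which implies the Lindeberg condition. ∎

### A·7. *Proof of Theorem 1*

(i) By (A4), the leading random terms in Proposition 1 are $O_P(n^{-9/10})$, so Lemma 1 applies to $\Delta_K$ and to each $Q_{L_j}$. We have $\beta_{L_j}=\beta/\rho_j$ and $\mathcal U(\Theta,\beta/\rho)=\rho\,\mathcal U\{\Theta(\rho\,\cdot),\beta\}$. Hence
$$
n^{3/10}(\hat h_{\rm ICV}-\bar h)=-\frac{x_K^{3/2}}{5R(K)A}\,n\beta^{1/2}\mathcal U(\Psi,\beta)+o_P(1),
$$
$$
n^{3/10}(h_{\rm ISE}-h_K)=-\frac{x_K^{3/2}}{5R(K)A}\,n\beta^{1/2}\mathcal U(H_K,\beta)-\frac{2\mu_2(K)x_K^4}{5R(K)A}\,n^{1/2}\mathcal V+o_P(1).
$$
Lemma 5, with $\Theta=\Psi$ and with $\Theta=\Psi-H_K$, gives the two limits, with
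$$
S_1=\frac{2x_K^3\int f^2S^2\tilde w^2}{25R(K)^2A^2},\qquad S_2=\frac{4\mu_2^2(K)x_K^8\,\Sigma}{25R(K)^2A^2}.
$$
Substituting the value of $x_K$ yields the stated constants.

(ii) For $|a|,|a'|\le Ch$,
$$
2f''(t-a)f''(t-a')=f''(t-a)^2+f''(t-a')^2+O(h^{2\delta}).
$$
Integrate this against the Lipschitz function $\gamma\tilde w$. A change of variable removes each shift at a cost of $O(h)$. Against $\gamma(w_n-\tilde w)$, use the Hölder bound directly. The result is
$$
\int f''(t-a)f''(t-a')\,\gamma w_n\,dt=\int f''^2\gamma w_n\,dt+O\big(h^{2\delta}+h+h^\delta\sup|w_n-\tilde w|\big).
$$
Under the assumptions of (ii), the error is $o(h^{1/2})$. By (A3), uniformly on $\mathcal H_L$,
$$
\dot M_L=-\frac{R(L^*)}{nh}\int fSw_n+h^4\mu_2^2(L^*)\int f''^2\gamma w_n+o(h^{9/2}).
$$
Solving $\dot M_L(h_L)=0$ shows that $h_K$ and every $\rho_jh_{L_j}$ equal $h_{\rm MISE}\{1+o(n^{-1/10})\}$. Since $\sum_jm_j=1$, the proof is complete. ∎

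*The mean in Example* 3. The change of weight adds $-2n^{-1/2}\int\dot X\tilde w\,(d\eta+f\hat\gamma\,dt)$ to $\dot Q_K$. By (A9), $\int\dot X\tilde w\,d\eta=O_*(h^{9/2})$. By Lemma 4(a), (A1), (A3) and (A4),
$$
\int\dot X\tilde wf\hat\gamma\,dt=\mu_2(K)\beta^2\Gamma(0)+o_*(h^2).
$$
So $D$ in Lemma 1 changes by $-2n^{-1/2}\mu_2(K)\beta^2\Gamma(0)$, which produces the stated mean.
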